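# The Optimal Size of a $K$-NN Anomaly Detector

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the average $K$-NN anomaly score can be compressed in high dimension. Take $n$ training points and a relative accuracy $\varepsilon$, and put $L=n/K$ and $h=\min\{L,\varepsilon^{-2}\}$. Up to logarithmic factors, the smallest model that imitates the score has
$$\frac{L}{\varepsilon^2}+\min\Big\{nh,\ \frac{L\sqrt h}{\varepsilon^2}\Big\}$$
bits in the worst case. For $1/\varepsilon\le K\le\varepsilon^2n$ this is $n/(K\varepsilon^3)$. Our model needs no distributional assumptions, and its test time is nearly linear in the dimension plus the model size. After calibration it follows the $K$-NN detector at all false alarm levels. The lower bound holds for arbitrary randomized models, even those serving a single threshold. We also show that in any metric space, scoring reduces to approximate $1$-NN search among $O(n/(K\varepsilon^2))$ points.

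## 1 Introduction

An anomaly detector is trained on nominal data and must decide whether a new point is consistent with them. A standard non-parametric approach ranks points by their distances to their $K$ nearest neighbors [Hero, 2006; Zhao and Saligrama, 2009; Sricharan and Hero, 2011]. The average of these distances gives consistent $p$-values [Qian and Saligrama, 2012]. The average of their squares gives the distance to measure of Chazal et al. [2011], which Gu et al. [2019] analyze as an anomaly score. Direct evaluation of either score takes $O(dn)$ time and storage in dimension $d$.

Qian, Root and Saligrama [2015] proposed to remove this cost by training a small model to imitate the score; see also Root et al. [2016]. Their RankAD algorithm has test time $O(ds+\log n)$, where $s$ is the number of support vectors. They observe that $s$ is often small, but give no bound better than $s\le n$. This leaves a basic question open. How small can a model be if it is to reproduce the $K$-NN detector?

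In fixed dimension, Har-Peled and Kumar [2012] approximate the score within $1+\varepsilon$ in space nearly proportional to $n/K$. Their bound contains a factor exponential in $d$. They avoid that factor by sampling when $K$ may also be perturbed. Subsampling is likewise used for outlier detection [Sugiyama and Borgwardt, 2013], but it does not preserve the score in general (Section 2). The witnessed $k$-distance of Guibas et al. [2011] keeps $n$ points and guarantees a constant factor.

In high dimension, distance sketches take about $n/\varepsilon^2$ bits [Indyk and Wagner, 2018] and gain nothing from large $K$. The score is also the cost of a geometric median with $n-K$ outliers. General coresets for clustering with outliers pay for every outlier [Huang et al., 2026]. Fang et al. [2025] remove this term when $K\ge3n/4$, and show that coresets always need $\Omega((n-K)/K)$ points. Anomaly detection uses $K=o(n)$. In that range we know of no earlier $(1+\varepsilon)$-approximation whose size is sublinear in $n$ and polynomial in $d$.

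In this paper we determine the optimal size for all $n$ and $K$, up to logarithmic factors. For $K=\sqrt n$, the order used in the analysis of RankAD, our model has $\tilde O(\sqrt n/\varepsilon^3)$ bits and test time $\tilde O(d+\sqrt n/\varepsilon^3)$. Sampling and dimension reduction each cost a factor $\varepsilon^{-2}$, so one might expect the exponent $4$, or hope for $2$. The correct exponent is $3$ for average distances and $4$ for average squared distances.

Section 2 defines the problem and Section 3 decomposes the score. Section 4 gives the algorithm and Section 5 states the theorems. The proofs are in the appendix.

## 2 Problem Setting & Motivation

Let $x_1,\dots,x_n\in\{-\Delta,\dots,\Delta\}^d$ be the training points, with repetitions allowed. The grid only fixes the numerical precision. For $\eta\in\mathbb R^d$, let $D_{(1)}(\eta)\le\dots\le D_{(n)}(\eta)$ be the sorted Euclidean distances $|\eta-x_i|$. Fix $q\in[1,2]$ and $1\le K\le n$, and set
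$$G(\eta)=\frac1K\sum_{j=1}^K D_{(j)}(\eta)^q .$$
The case $q=1$ is the score imitated by RankAD. Each $D_{(j)}$ is $1$-Lipschitz, and hence so is $G^{1/q}$.

A *scheme of size* $b\ge1$ encodes the training set in $b$ bits and answers test queries from those bits. Training and testing may share random bits. The following guarantees must hold with probability at least $2/3$, for each training set and each fixed $\eta$.

* An *$\varepsilon$-scorer* returns $\hat G(\eta)$ with $|\hat G(\eta)-G(\eta)|\le\varepsilon G(\eta)$.
* A *$(\tau,\varepsilon)$-detector* says "nominal" if $G(\eta)\le\tau$, and "anomalous" if $G(\eta)\ge(1+\varepsilon)\tau$.

An $\varepsilon/3$-scorer gives a $(\tau,\varepsilon)$-detector for every $\tau>0$. We will show that both tasks are governed by
$$B=\frac L{\varepsilon^2}+\min\Big\{nh,\ \frac{L\,h^{q/2}}{\varepsilon^2}\Big\},\qquad L=\frac nK,\quad h=\min\{L,\varepsilon^{-2}\}. \tag{1}$$

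To see the difficulty, place $K-1$ points at the origin, one at distance $1$, and the rest at distance $10$. Moving the single point to distance $2$ multiplies $G(0)$ by $2^q$. A uniform sample of $o(n)$ points will almost always miss that point. A small model must therefore account for clusters that fall just short of $K$ points.

Throughout, $c,C$ and the constants in $\lesssim$ and $\asymp$ are absolute. We put $\Lambda=C\log(nd\Delta/\varepsilon)$ with $C$ large, and $\tilde O$ hides powers of $\Lambda$.

## 3 Score Functions Based on Landmarks

We compare the neighbors of a test point with those of a nearby *landmark*. Landmarks are chosen greedily, in the manner of Mettu and Plaxton [2003] and of the quorum clustering used by Har-Peled and Kumar [2012].

**Lemma 1.** *Using $\tilde O(nL)$ distance evaluations one can choose a set $Z$ of at most $2L$ training points such that, with probability at least $0.99$, every $\eta$ is within $16\,G(\eta)^{1/q}$ of $Z$.*

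For $z\in Z$, let $N_z$ index its $K$ nearest training points, with ties broken arbitrarily. Put $T_z=D_{(K)}(z)$ and $g_z=G(z)$.

Fix $\eta$ and $z$, and write $N=N_z$, $T=T_z$, $r=|\eta-z|$ and $c_i=|\eta-x_i|^q$. Define
$$A=\frac1K\sum_{i\in N}c_i,\qquad \varphi_i(t)=\begin{cases}(c_i-t)_+,&i\in N,\\ (t-c_i)_+,&i\notin N.\end{cases}$$
Thus $A$ is the score that $\eta$ would receive from the neighbors of $z$. Let $N'$ index the true $K$ nearest neighbors of $\eta$, let $E=N\triangle N'$, and let $t^*=D_{(K)}(\eta)^q$.

Take any $\rho>0$ with $\rho^q\ge r^q+g_z$. Let $\lambda$ be the least of $1,2,4,\dots$ with $\lambda\rho\ge T$. Set
$$H=\rho^q\lambda^{q-1},\qquad \mathcal T=[t_-,t_+]=\big[(T-\rho)_+^q,\ (T+\rho)^q\big].$$

**Lemma 2.**

*(a) For every $t$,*
$$A-G(\eta)=\frac1K\Big[\sum_{i\in N\setminus N'}(c_i-t)+\sum_{i\in N'\setminus N}(t-c_i)\Big]\le\frac1K\sum_{i\in E}\varphi_i(t). \tag{2}$$
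*Equality holds at $t^*$, and $\varphi_i(t^*)=0$ for $i\notin E$.*

*(b) The interval $\mathcal T$ has length at most $8H$. It contains $t^*$ and every $c_i$ with $i\in E$. For $t\in\mathcal T$ and all $i$, $\varphi_i(t)\le8H$.*

*(c) $|E|/K\lesssim\lambda^{-q}$ and $0\le A-G(\eta)\lesssim\rho^q/\lambda$.*

In particular,
$$G(\eta)=A-\min_{t\in\mathcal T}\frac1K\sum_{i=1}^n\varphi_i(t). \tag{3}$$
Both lemmas hold in any metric space. Our algorithm estimates the two terms of (3) separately.

## 4 Anomaly Detection Algorithm

We use standard inner product sketches [Alon et al., 1999; Charikar et al., 2002]. Hash the coordinates pairwise independently into $k$ buckets, with four-wise independent signs. The inner product of the images of $u$ and $v$ has mean $\langle u,v\rangle$ and variance at most $2|u|^2|v|^2/k$.

Taking medians gives, for $0\le j\le\log_2(1/\varepsilon)$, a random linear map $\Pi_j$ with $O(4^j\Lambda)$ rows and entries in $\{0,\pm1\}$. It is described by $\tilde O(1)$ bits and applied in time $\tilde O(d+4^j)$. For fixed $u,v$, except with probability $e^{-\Lambda}$,
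$$\Pi_ju\text{ and }\Pi_jv\text{ give an estimate of }\langle u,v\rangle\text{ with error at most }2^{-j-1}|u||v|. \tag{4}$$
Let $c_i^j$ be the resulting estimate of $|\eta-x_i|^2$, raised to the power $q/2$. Put $c_i^{-1}=0$.

---

**Algorithm 1: Compressed $K$-NN score**

**1. Input:** Training points, $K$, accuracy $\varepsilon=2^{-J}$, and a test point $\eta$.

If $nL<\min\{n,Lh^{q/2}\}/\varepsilon^2$, use the *full table* variant and put $\lambda_0=1$. Otherwise use the *sampled table* variant and put $\lambda_0=\sqrt h$.

**2. Training Stage:**

(a) Choose $Z$ by Lemma 1, and draw and store $\Pi_0,\dots,\Pi_J$. For $z\in Z$ store all $\Pi_jz$, the integer $T_z^2$, and a number $\bar g_z\in[g_z,2g_z]$ that is zero or a power of two.

(b) For $i\in N_z$ let $s_{zi}=\lceil1+|x_i-z|^q/g_z\rceil$, reading $0/0$ as $0$. For $0\le j\le J$, put $i$ in $V_{zj}$ with probability
$$\pi_{zji}=\min\{1,\ 4^{-j}s_{zi}/(K\varepsilon^2)\}.$$
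For each member store $s_{zi}$ and $\Pi_0x_i,\dots,\Pi_jx_i$.

(c) For $0\le j\le J$, put each $i\le n$ in $U_j$ with probability
$$\pi_j=\min\{1,\ 4^{-j}\Lambda^3\lambda_0^q/(K\varepsilon^2)\}.$$
For each member store $i$, the sketches $\Pi_0x_i,\dots,\Pi_jx_i$, and the list $\{z:i\in N_z\}$. All sampling decisions in (b) and (c) are independent.

(d) The *table row* of $i$ is $(|x_i-z|^2)_{z\in Z}$. In the full variant store every row. In the sampled variant store the rows of the members of each $U_j$ with $4^j\ge L$.

**3. Testing Stage:**

(a) Using $\Pi_J$, find the landmark $z$ with least estimated distance $\hat r$ to $\eta$. Put $\rho^q=2\hat r^q+\bar g_z$. If $\rho=0$, return $0$. Otherwise compute $\lambda$, $H$ and $\mathcal T$.

(b) Compute
$$\hat A=\sum_{j=0}^J\sum_{i\in V_{zj}}\frac{c_i^j-c_i^{j-1}}{K\pi_{zji}}.$$
If $\lambda>1/\varepsilon$, return $\hat A$. Otherwise define $I$ by $2^{-I}=\varepsilon\lambda$.

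(c) For $0\le\ell\le I$, define an index $j(\ell)$ and estimates $\hat\varphi_i^\ell$ of $\varphi_i$ as follows.

* *Direct case, $\lambda\le8\lambda_0$.* Let $2^{j(\ell)}=\lambda2^\ell$. Substitute $c_i^{j(\ell)}$ for $c_i$ in $\varphi_i$.
* *Centered case, $\lambda>8\lambda_0$.* In the full variant let $j(\ell)=\ell$. In the sampled variant let $j(\ell)$ be the least $j\ge\ell$ with $4^j\ge L$. If $\big||x_i-z|-T\big|>2\rho$, put $\hat\varphi_i^\ell=0$. Otherwise use
$$|\eta-x_i|^2=|x_i-z|^2+|\eta-z|^2-2\langle\eta-z,x_i-z\rangle. \tag{5}$$
Read the first term from the table and estimate the others with $\Pi_\ell$. Take the positive part, raise it to the power $q/2$, and substitute it for $c_i$.

(d) Let $u_\ell=C_02^{-\ell}H$, with $C_0$ from Lemma 3 in the appendix. Put $\psi_i^\ell=\hat\varphi_i^\ell\,\mathbf 1\{\hat\varphi_i^\ell>3u_\ell\}$ and $\psi_i^{-1}=0$. On a grid of spacing $u_I$ in $\mathcal T$, compute
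$$\hat\Gamma(t)=\sum_{\ell=0}^I\ \sum_{i\in U_{j(\ell)}}\frac{\psi_i^\ell(t)-\psi_i^{\ell-1}(t)}{K\pi_{j(\ell)}}.$$
Return $\hat G(\eta)=\hat A-\min_t\hat\Gamma(t)$.

---

**Remark 1:** Many points are stored coarsely and few are stored finely. This principle comes from multilevel Monte Carlo [Giles, 2008] and precision sampling [Andoni et al., 2011]. The weights $s_{zi}$ are a form of sensitivity sampling [Langberg and Schulman, 2010].

**Remark 2:** The variance of $\hat\Gamma(t)$ is large when many points lie near the sphere $|x-\eta|^q=t$. The hard threshold in step 3(d) makes each contributing point add a definite amount to the mean. As a result, noisy values of $t$ cannot pull the minimum down.

### 4.1 False alarm control

We calibrate on $m$ held-out i.i.d. nominal points $y_1,\dots,y_m$, as in conformal prediction [Vovk et al., 2005]. Declare $\eta$ anomalous at level $\alpha$ when
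$$\hat R(\eta)=\frac{1+\#\{j:\hat G(y_j)\ge\hat G(\eta)\}}{m+1}\le\alpha .$$
Given the model, a new nominal point is exchangeable with the $y_j$. The false alarm probability is therefore at most $\alpha$, whether or not $\hat G$ is accurate.

Let $R(t)=(1+\#\{j:G(y_j)\ge t\})/(m+1)$, so that $R(G(\eta))$ is the $p$-value of the uncompressed detector. Apply Theorem 1 below with failure probability $\delta/(m+1)$. For $\eta$ drawn from any distribution independently of the model, all $m+1$ scores are accurate with probability at least $1-\delta$. Comparing the counts term by term then gives
$$R\Big(\tfrac{1+\varepsilon}{1-\varepsilon}G(\eta)\Big)\le\hat R(\eta)\le R\Big(\tfrac{1-\varepsilon}{1+\varepsilon}G(\eta)\Big).$$
So at all levels $\alpha$ simultaneously, the two detectors agree unless $G(\eta)$ is within a factor $1+O(\varepsilon)$ of the $K$-NN threshold.

### 4.2 Time complexity

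Training takes $\tilde O(dn^2/K+B)$ arithmetic operations, the first term coming from Lemma 1. At test time, the sketches of $\eta$ cost $\tilde O(d+\varepsilon^{-2})$, and each stored sketch is then read $\tilde O(1)$ times. Each $\psi_i^\ell$ is affine in $t$ on a half-line and zero elsewhere. Sorting the breakpoints therefore evaluates $\hat\Gamma$ on the whole grid in nearly linear time. The test time is thus nearly linear in $d$ plus the model size.

## 5 Analysis

### 5.1 Optimal model size

**Theorem 1.** *Let $1\le K\le n$, $q\in[1,2]$ and $\varepsilon,\delta\in(0,1/2)$. There is a scheme of size $\tilde O(B)\log(1/\delta)$, including the random bits needed for testing, such that for every training set and every $\eta\in\mathbb R^d$,*
$$P\big(|\hat G(\eta)-G(\eta)|\le\varepsilon G(\eta)\big)\ge1-\delta .$$
*Testing takes $\tilde O(d+B)\log(1/\delta)$ arithmetic operations.*

**Theorem 2.** *There are absolute constants $\varepsilon_0,C>0$ with the following property. Let $1\le K\le n$, $q\in[1,2]$, $0<\varepsilon\le\varepsilon_0$, $d\ge C(\varepsilon^{-2}+\log n)$ and $\Delta\ge(n/\varepsilon)^C$. Then for some $\tau>0$, every $(\tau,\varepsilon)$-detector has size at least*
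$$B/\log^C(n/\varepsilon).$$

For the average distance, $q=1$, formula (1) has four regimes.

| Range | Optimal size, up to logarithms |
|---|---|
| $K\le\varepsilon^2n$ and $K\le1/\varepsilon$ | $n/\varepsilon^2$ |
| $1/\varepsilon\le K\le\varepsilon^2n$ | $n/(K\varepsilon^3)$ |
| $K\ge\varepsilon^2n$ and $nK\ge\varepsilon^{-4}$ | $(n/K)^{3/2}/\varepsilon^2$ |
| $K\ge\varepsilon^2n$ and $nK\le\varepsilon^{-4}$ | $(n/K)(n+\varepsilon^{-2})$ |

The exponent $3$ arises as follows. Near a tight cluster of $(1-\varepsilon)K$ points, a constant fraction of the score can come from $\varepsilon K$ distant points. The data can contain $n/(\varepsilon K)$ such small groups, and a slight displacement of the test point selects any one of them. Each group carries $\varepsilon^{-2}$ independent bits in its distances to $\varepsilon^{-2}$ clusters.

### 5.2 Reduction to nearest neighbor search

If more space is available, testing need not read the whole model. A $(1+\varepsilon)$-NN query to a set returns a member whose distance to $\eta$ is at most $1+\varepsilon$ times the minimum.

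**Theorem 3.** *In any metric space one can retain $O(L/\varepsilon^2)$ training points, and form $O(\varepsilon^{-4})$ search sets of total size $O(L/\varepsilon^2)$, with the following property. For each fixed $\eta$, with probability at least $2/3$, the score $G(\eta)$ is obtained within a factor $1\pm O(\varepsilon)$ from one $(1+\varepsilon)$-NN query to each search set and $O(\varepsilon^{-4})$ distance evaluations.*

Conversely, if $\lfloor L\rfloor$ points are each repeated at least $K$ times, then $G^{1/q}$ is their $1$-NN distance. In $\mathbb R^d$, Theorem 3 and locality-sensitive hashing [Har-Peled et al., 2012] give test time $d\,L^{1-\Omega(\varepsilon)}(\Lambda/\varepsilon)^{O(1)}$.

### Remarks

(1) Theorem 1 serves every threshold, while Theorem 2 concerns just one. In the worst case, serving all thresholds costs only logarithmic factors more.

(2) Averaging is essential. The $K$th neighbor distance needs $\Omega(n-K+1)$ bits to approximate within any ratio below $\sqrt3$. To see this, take unit vectors $w_1,\dots,w_{n-K+1}$ in dimension $O(\log n)$ with pairwise inner products at most $1/2$. Put $K-1$ points at the origin, and put the $i$th remaining point either at $w_i$ or far away. Then $D_{(K)}(w_i/2)$ is $1/2$ in the first case and at least $\sqrt3/2$ in the second. Recovering any requested bit of a string with probability $2/3$ needs a message of linear length [Kremer et al., 1999].

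(3) Taking $\delta=(2\Delta+1)^{-d}/3$ gives a model of $\tilde O(dB)$ bits that, with probability $2/3$, is accurate at all grid points at once. We do not claim that this size is optimal for that stronger task.

## 6 Conclusions

The average $K$-NN detector can be replaced by a model whose size depends only polylogarithmically on the dimension. Formula (1) gives the best possible size up to logarithms. The bounds are worst-case, so they do not exclude smaller models on favorable data, such as those reported for RankAD. The lower bound concerns size and not time. We have not optimized the logarithmic factors or tested the algorithm empirically.

## Appendix: Proofs of Theorems

### Proof of Lemma 1

Let $a(x)=D_{(\lceil K/2\rceil)}(x)$. At least half the terms of $G(x)$ are at least $a(x)^q$, so $a\le2G^{1/q}$.

Draw $\lceil2L\log(100n)\rceil$ candidates uniformly from the data. By a union bound, with probability at least $0.99$ every $x_i$ has a candidate within distance $a(x_i)$. Scan the candidates in increasing order of $a$. Keep $y$ if $|y-z|>a(y)+a(z)$ for all $z$ kept earlier. The closed balls of radius $a(z)$ about the kept points are disjoint, and each holds at least $K/2$ points. Hence $|Z|\le2L$.

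Put $v=G(\eta)^{1/q}$. Some $x_i$ is within $v$ of $\eta$, and then $a(x_i)\le3v$. So some candidate $y$ is within $4v$ of $\eta$, and $a(y)\le6v$. By the scanning rule, a landmark lies within $2a(y)\le12v$ of $y$. ∎

### Proof of Lemma 2

(a) The identity holds because $|N\setminus N'|=|N'\setminus N|$. The inequality follows by taking positive parts. The claims at $t^*$ hold because $c_i\le t^*$ on $N'$ and $c_i\ge t^*$ off $N'$.

(b) Since $r\le\rho$, the triangle inequality gives $c_i\le t_+$ on $N$ and $c_i\ge t_-$ off $N$. The Lipschitz property of $D_{(K)}$ gives $t^*\in\mathcal T$. Finally, $t_+-t_-\le2\rho q(2\lambda\rho)^{q-1}\le8H$. These facts give all the claims.

(c) The bound on $|E|$ is trivial for $\lambda\le2$. For $\lambda\ge4$ we have $T>\lambda\rho/2\ge2\rho$, so $t_-\ge(\lambda\rho/4)^q$. Also $A\le2(r^q+g_z)\le2\rho^q$. By (b),
$$|E|/K=2|N\setminus N'|/K\le2A/t_-\lesssim\lambda^{-q}.$$
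By (a) and (b), $0\le A-G(\eta)\le8H|E|/K\lesssim\rho^q/\lambda$. ∎

### Proof of Theorem 1

We show that Algorithm 1 has size $\tilde O(B)$ and, with probability at least $0.95$, relative error $O(\varepsilon\sqrt\Lambda)$. Running it with accuracy of order $\varepsilon/\Lambda$ changes $B$ only by logarithmic factors. The median of $O(\log(1/\delta))$ independent copies then proves the theorem, with the time bound from Section 4.2.

**Size.** Each stored number takes $O(\Lambda)$ bits. The sketches of a member of $V_{zj}$ or $U_j$ take $\tilde O(4^j)$ bits. Since $\sum_{i\in N_z}s_{zi}\le3K$, we have $\mathbb E|V_{zj}|\le3\cdot4^{-j}\varepsilon^{-2}$. So steps 2(a) and 2(b) use $\tilde O(L/\varepsilon^2)$ bits in expectation.

The lists for $U_j$ have expected total length $|Z|K\pi_j\le2n\pi_j$. So step 2(c) uses, in expectation,
$$\tilde O\Big(\sum_j4^jn\pi_j\Big)=\tilde O\big(\min\{n,L\lambda_0^q\}/\varepsilon^2\big)$$
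bits. The sampled table obeys the same bound, since rows are stored only when $|Z|\le2\cdot4^j$. The full table takes $\tilde O(nL)$ bits. By the choice of variant, the expected total is $\tilde O(B)$. Abort if the size exceeds $100$ times this bound, which has probability at most $0.01$.

**Conditioning.** Fix $\eta$. With probability at least $0.98$, the conclusion of Lemma 1 holds, and (4) holds for all $j$ and all pairs $(\eta-x_i,\eta-x_i)$ and $(\eta-z,x_i-z)$. Fix such landmarks and maps.

The quantities $z,\rho,\lambda,c_i^j,\psi_i^\ell$ are now deterministic. They are defined for every $i$, whether or not it is sampled. Only the samples remain random. We will use
$$|\hat v^{q/2}-v^{q/2}|\le v^{q/2-1}|\hat v-v|\qquad(v>0,\ \hat v\ge0). \tag{6}$$
It gives $|c_i^j-c_i|\le2^{-j-1}c_i$. The chosen landmark has $r\le32G(\eta)^{1/q}$ and $g_z^{1/q}\le G(\eta)^{1/q}+r$. Hence
$$r^q+g_z\le\rho^q\lesssim G(\eta). \tag{7}$$
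If $\rho=0$, then $\eta=z$ and $G(\eta)=0$, so the answer is exact. Assume $\rho>0$.

**The first term.** The sum for $\hat A$ telescopes in expectation to $K^{-1}\sum_{i\in N}c_i^J$, which is within $\varepsilon\rho^q$ of $A$. For $i\in N$ we have $c_i\le2\rho^qs_{zi}$, so $|c_i^j-c_i^{j-1}|\lesssim2^{-j}\rho^qs_{zi}$. Terms sampled with probability one have no variance. Thus
$$\operatorname{Var}\hat A\lesssim\sum_{j=0}^J\sum_{i\in N}\frac{4^{-j}\rho^{2q}s_{zi}^2}{K^2}\cdot\frac{K\varepsilon^2}{4^{-j}s_{zi}}\lesssim\Lambda\varepsilon^2\rho^{2q}.$$
By Chebyshev's inequality, $|\hat A-A|\lesssim\varepsilon\sqrt\Lambda\,\rho^q$ with probability at least $0.99$. If $\lambda>1/\varepsilon$, Lemma 2(c) and (7) finish the proof. Assume from now on that $\lambda\le1/\varepsilon$.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that for $0\le\ell\le I$:*

*(i) $|\hat\varphi_i^\ell(t)-\varphi_i(t)|\le u_\ell$ for all $i$ and all $t\in\mathcal T$;*

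*(ii) $j(\ell)\le J$, and either $\pi_{j(\ell)}=1$ or $K\pi_{j(\ell)}\gtrsim\Lambda^34^{I-\ell}\lambda^q$.*

*Proof.* Since $4^I=(\varepsilon\lambda)^{-2}$, the inequality in (ii) follows from
$$4^{-j(\ell)}\lambda_0^q\gtrsim4^{-\ell}\lambda^{q-2}. \tag{8}$$

*Direct case.* If $c_i>2t_+$, then $i\notin N$ and both $c_i$ and its estimate exceed $t_+$. Both functions then vanish on $\mathcal T$. Otherwise the error is at most $2^{-j(\ell)}t_+\le4\cdot2^{-\ell}H$, since $t_+\le4\lambda H$. Also $2^{j(\ell)}\le\lambda2^I=2^J$, and (8) holds because $\lambda_0\ge\lambda/8$.

*Centered case.* Here $\lambda\ge16$, so $T>8\rho$. Suppose $\big||x_i-z|-T\big|>2\rho$. Then either $i\in N$ and $c_i<t_-$, or $i\notin N$ and $c_i>t_+$. In both cases $\varphi_i=0$ on $\mathcal T$.

Otherwise $|\eta-x_i|\ge T/2$, and (5) is estimated with error $O(2^{-\ell}\rho T)$. By (6), the error in $c_i$ is $O(2^{-\ell}\rho T^{q-1})=O(2^{-\ell}H)$. This proves (i).

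In the full variant $j(\ell)=\ell\le J$, and (8) holds because $q\le2$. In the sampled variant $\sqrt h<\lambda\le1/\varepsilon$, which forces $h=L<4^J$. So $j(\ell)\le J$ and $4^{j(\ell)}\le4L\cdot4^\ell$. Now (8) follows from $\lambda_0^q/L=L^{q/2-1}\ge\lambda^{q-2}$. ∎

The index $j(\ell)$ is nondecreasing and coarser sketches are retained. So both $\psi_i^\ell$ and $\psi_i^{\ell-1}$ can be computed for $i\in U_{j(\ell)}$.

**The second term.** Write $u=u_I$ and fix a grid point $t$. Let $S=\{i:\psi_i^I(t)>0\}$ and $\nu=|S|/K$. By Lemma 3(i), $|\psi_i^\ell-\varphi_i|\le4u_\ell$.

If $\ell<I$ and $\psi_i^\ell>0$, then $\varphi_i>2u_\ell\ge4u$. Hence $\hat\varphi_i^I>3u$ and $i\in S$. So the differences $\psi_i^\ell-\psi_i^{\ell-1}$ vanish off $S$. On $S$ they are $O(u_\ell)=O(2^{I-\ell}u)$, where for $\ell=0$ we use Lemma 2(b).

Consider level $\ell$ of $\hat\Gamma(t)$. It is deterministic if $\pi_{j(\ell)}=1$. Otherwise, by Lemma 3(ii), its independent summands are $O(u\lambda^{-q}/\Lambda^3)$, and its variance is
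$$O\big(\nu u_\ell^2/(K\pi_{j(\ell)})\big)=O(u^2\nu\lambda^{-q}/\Lambda^3).$$
Apply Bernstein's inequality with failure probability $2e^{-\Lambda}$. There are at most $\Lambda$ levels and $O(1/\varepsilon)$ grid points. Take a union bound and sum over the levels. With probability at least $0.99$, at every grid point,
$$\Big|\hat\Gamma(t)-\frac1K\sum_i\psi_i^I(t)\Big|\le C'u\big(\sqrt{\nu\lambda^{-q}}+\lambda^{-q}\big)\le u\nu+Cu\lambda^{-q}. \tag{9}$$

The number $\psi_i^I-u\mathbf 1\{i\in S\}$ is nonnegative and at least $\varphi_i-5u$. Use the second bound on $E$ and the first elsewhere. Then (9) and Lemma 2 give, at every grid point,
$$\hat\Gamma(t)\ge\frac1K\sum_{i\in E}(\varphi_i(t)-5u)-Cu\lambda^{-q}\ge A-G(\eta)-O(u\lambda^{-q}).$$

Now take a grid point with $|t-t^*|\le u$. Then $\hat\varphi_i^I(t)\le\varphi_i(t^*)+2u$. Off $E$ this is at most $2u$, so $S\subseteq E$. By (9) and Lemma 2,
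$$\hat\Gamma(t)\le A-G(\eta)+3u|E|/K+Cu\lambda^{-q}\le A-G(\eta)+O(u\lambda^{-q}).$$

Finally, $u\lambda^{-q}=C_0\varepsilon\rho^q$. With the bound on $\hat A$ and (7), we obtain $|\hat G(\eta)-G(\eta)|\lesssim\varepsilon\sqrt\Lambda\,G(\eta)$. The failure probabilities sum to at most $0.05$. ∎

### Proof of Theorem 2

We construct data whose scores depend linearly on random signs. The notation of Section 3 is not used in this proof.

**Lemma 4.** *Let the training set depend on $\sigma\in\{\pm1\}^N$. Suppose that fixed test points $\eta_1,\dots,\eta_N$ satisfy*
$$\big|G(\eta_j)/\tau_0-1-\omega(M\sigma)_j\big|\le\varepsilon,\qquad \tau_0/3\le G(\eta_j)\le3\tau_0 .$$
*Here $M$ is an $N\times N$ matrix with rows of Euclidean norm one and at least $pN$ singular values at least $\gamma$, and $\omega,p,\gamma\in(0,1]$. Assume $\varepsilon\le c_0\omega\gamma\sqrt p$, where $c_0$ is a small absolute constant. Then for some $\tau$, every $(\tau,\varepsilon)$-detector has size at least $cN(p\gamma/\log(3N))^C$.*

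*Proof.* Sizes are at least one, so we may assume $pN\ge80$. Suppose every threshold has a detector of size $b$. Let $\sigma$ be uniform, and put $\varepsilon'=c_0\omega\gamma\sqrt p$ and $w=\sqrt{2\log(40N)}$.

By Hoeffding's inequality, $\|M\sigma\|_\infty\le w$ with probability at least $0.95$. All $N$ scores then lie in a fixed subinterval of $[\tau_0/3,3\tau_0]$ of length $O(\omega w\tau_0)$. Cover it by $F=O(w/(\gamma\sqrt p))$ thresholds with spacing $\varepsilon'\tau_0$. For each threshold store $O(\log(3NF))$ independent detectors and take a majority vote. This uses $b'=O(bF\log(3NF))$ bits.

With probability at least $0.9$, these bits locate every score within $O(\varepsilon'\tau_0)$. They therefore determine $M\sigma$ with Euclidean error $O(c_0\gamma\sqrt{pN})$.

Let $P$ project onto the right singular vectors with singular value at least $\gamma$. Inverting $M$ on this subspace gives a vector $s$ in the range of $P$ with $|s-P\sigma|\le0.1\sqrt{pN}$, provided $c_0$ is small. The variable $|P\sigma|^2$ has mean $\operatorname{rank}P\ge pN$ and variance at most $2\operatorname{rank}P$. So $|P\sigma|^2\ge pN/2$ with probability at least $0.9$. Hence, with probability at least $0.8$,
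$$\langle s/|s|,\sigma\rangle\ge|P\sigma|-2|s-P\sigma|\ge\tfrac12\sqrt{pN}.$$

Once the shared random bits are fixed, $s$ takes at most $2^{b'}$ values. Hoeffding's inequality and a union bound give $0.8\le2^{b'}e^{-pN/8}$. Thus $b'\gtrsim pN$, which proves the lemma. ∎

In both constructions below, unused training points are placed far from all test points. The coordinates are $O(n)$ and the scores are $\Omega(\varepsilon^q)$. Scaling by $(n/\varepsilon)^{O(1)}$ and rounding to the grid therefore introduces a relative error of at most $\varepsilon/10$. Lemma 4 allows this error, so we work with real coordinates.

**The term $L/\varepsilon^2$.** This is the usual lower bound for distance sketches, applied to $\lfloor L\rfloor$ clusters. Let $m=\lfloor c/\varepsilon^2\rfloor$, and choose $\varepsilon_0$ so that $m\ge4$. For $1\le a\le\lfloor L\rfloor$, put $K$ points at
$$10a\,e_0+m^{-1/2}\sum_{j=1}^m\sigma_{aj}e_j,$$
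where the $e_j$ are orthonormal. The test point $10a\,e_0+e_j$ has score
$$(2-2\sigma_{aj}/\sqrt m)^{q/2}=\tau_0(1-\omega\sigma_{aj}),$$
with $\omega\asymp m^{-1/2}$ and $\omega\le1/2$. For small $c$, Lemma 4 applies with $M$ equal to minus the identity and $p=\gamma=1$. It gives $L/\varepsilon^2$ up to logarithmic factors.

**The term $\min\{nh,Lh^{q/2}/\varepsilon^2\}$.** This construction uses a Boolean cube of logarithmic dimension and the middle level of its Fourier spectrum. That device is due to Li et al. [2020].

*Parameters.* Let $W=C\log^3(n/\varepsilon)$ with $C$ large. If $h\le W^4$, the present term is at most $W^4L/\varepsilon^2$ and we are done. Assume $h>W^4$, and put
$$r=W/\sqrt h\le1/W,\qquad h'=\lfloor r^{-2}\rfloor\le L/2.$$
Let $m=2^D$ be the largest number with $D\ge1$ and $D\equiv1\pmod4$ such that
$$m\le2\min\big\{1/(\varepsilon^2h),\ \max\{1,r^qK\}\big\}.$$
The right side is at least $2$, so $m$ exists and is within a factor $16$ of it. Also $D\lesssim\log(1/\varepsilon)$. Put
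$$k=\lceil r^qK/m\rceil,\qquad\mu=\frac{km}{2K},\qquad\zeta=\frac r{32D},\qquad n'=\Big\lfloor\frac n{2km}\Big\rfloor .$$
If $r^qK\le1$, then $km=2$. Otherwise $km\le3r^qK$. In both cases $r^q/2\le\mu\le1$. Since $L\ge4$, we also have $n'\ge1$.

*Data.* Use three mutually orthogonal subspaces:

* the first has orthonormal basis $e_1,\dots,e_{h'}$;
* the second has dimension $O(\log n)$ and contains unit vectors $w_1,\dots,w_{n'}$ with pairwise inner products at most $1/2$;
* the third is $\mathbb R^D$.

The total dimension is $O(\varepsilon^{-2}+\log n)$. For each $a\le h'$, put $K-km/2$ points at $4e_a$. For each $l\le n'$ and $v\in\{\pm1\}^D$, put $k$ points at
$$x_{lv}=w_l+\frac v{\sqrt D}+\zeta\sum_{a=1}^{h'}\sigma_{alv}e_a .$$
This uses at most $n$ points and $N=h'n'm$ signs. The $N$ test points are
$$\eta_{aly}=4e_a+rw_l+\frac{r\,y}{4\sqrt D},\qquad y\in\{\pm1\}^D.$$

*Scores.* Put $r_0^2=17r^2/16$. The squared distance from $\eta_{aly}$ is $r_0^2$ to $4e_a$, between $17$ and $20$ to each $x_{l'v}$, and at least $32$ to the other points $4e_{a'}$. All the $x_{l'v}$ have the same norm, and
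$$\langle\eta_{aly},x_{l'v}\rangle=r\langle w_l,w_{l'}\rangle+\frac{r\langle y,v\rangle}{4D}+\frac{r\,\sigma_{al'v}}{8D}.$$
Since $\langle y,v\rangle$ is odd, this exceeds $r$ exactly when $l'=l$ and $\langle y,v\rangle>0$. These $km/2$ points and those at $4e_a$ are therefore the $K$ nearest neighbors.

For $j=\langle y,v\rangle$ we have $|\eta_{aly}-x_{lv}|^2=Q_j-8\zeta\sigma_{alv}$, where
$$Q_j=18+h'\zeta^2+r_0^2-2r-\frac{rj}{2D}.$$
Any function of one sign is affine, so we may write $(Q_j-8\zeta\sigma)^{q/2}=\alpha_j-\beta_j\sigma$. Here $\alpha_j\asymp1$ and
$$\beta_j=\frac q4\int_{-8\zeta}^{8\zeta}(Q_j+s)^{q/2-1}\,ds=\beta_1(1+O(r)),\qquad\beta_1\asymp\zeta .$$
For $v$ with coordinate sum $j$, define $\kappa(v)=(\beta_j/\beta_1)\mathbf 1\{j>0\}$. Writing $y\circ v$ for the coordinatewise product,
$$G(\eta_{aly})=\tau_0-\frac{2\mu\beta_1}m\sum_v\kappa(y\circ v)\,\sigma_{alv}. \tag{10}$$
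By symmetry $\tau_0$ does not depend on $(a,l,y)$, and $\tau_0\asymp r^q+\mu\asymp\mu$. The last term of (10) is $O(\mu\zeta)$, so all scores lie in $[\tau_0/2,2\tau_0]$.

*Spectrum.* The symmetric matrix $(\kappa(y\circ v))_{y,v}$ has rows of a common norm $\asymp\sqrt m$. Its eigenvalues are $m\hat\kappa(S)$ for $S\subseteq\{1,\dots,D\}$, where
$$\hat\kappa(S)=\frac1m\sum_v\kappa(v)\prod_{i\in S}v_i .$$
Write $D=4t+1$ and consider the sets with $|S|=2t+1$. They form a fraction $p\ge1/(D+1)$ of all sets.

We have $\kappa=(1+\mathrm{Maj})/2+e$, where $\mathrm{Maj}$ is the majority function, $e$ is invariant under permutations of the coordinates, and $|e|\lesssim r$. At this level, the formula for the Fourier coefficients of majority [O'Donnell, 2014, Theorem 5.19] reads
$$|\widehat{\mathrm{Maj}}(S)|=2^{1-D}\binom{2t}{t}\ge\frac1{D\sqrt m}.$$
The $pm$ coefficients of $e$ at this level are equal, so Parseval's identity gives $|\hat e(S)|\lesssim r\sqrt{D/m}$. Since $r\le1/W$, we obtain $|\hat\kappa(S)|\ge1/(4D\sqrt m)$.

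*Conclusion.* Equation (10) has the form required by Lemma 4, with $M$ block diagonal over the pairs $(a,l)$, and
$$\omega\asymp\frac r{D\sqrt m},\qquad\gamma\asymp\frac1D,\qquad p\ge\frac1{D+1}.$$
The choice of $m$ gives $r/\sqrt m\ge W\varepsilon/\sqrt2$. Hence $\varepsilon\le c_0\omega\gamma\sqrt p$ when the constant in $W$ is large. It also gives $k\lesssim1+r^qK\varepsilon^2h$. Therefore
$$N\asymp\frac{h'n}k\gtrsim\frac{hn}{W^2\,(1+W^2h^{1-q/2}K\varepsilon^2)}\gtrsim\frac1{W^4}\min\Big\{nh,\ \frac{Lh^{q/2}}{\varepsilon^2}\Big\}.$$
Lemma 4 now yields the second term of (1) up to logarithmic factors. Choosing the construction that corresponds to the larger term proves the theorem. ∎

### Proof of Theorem 3

**Training.** Keep the landmarks with their values $T_z$ and $g_z$, and keep the samples $V_{z0}$ of Algorithm 1. Draw a set $U$ containing each index independently with probability $\pi=\min\{1,1/(K\varepsilon^2)\}$, and keep the lists $U\cap N_z$. Distribute $U$ independently and uniformly among $\lceil200\varepsilon^{-4}\rceil$ buckets. The search sets are $Z$ and the nonempty buckets.

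The expected total size is $O(L/\varepsilon^2)$. For a given $z$, the sets $V_{z0}$ and $U\cap N_z$ have expected size $O(\varepsilon^{-2})$. By Markov's inequality we may enforce these bounds, at training and at testing respectively, with total failure probability $0.03$.

**Testing.** Query $Z$ to obtain $z$, and put $\rho^q=r^q+g_z$. By Lemma 1, $\rho^q\lesssim G(\eta)$. If $\rho=0$, return $0$. Otherwise compute, with exact distances,
$$\hat A=\sum_{i\in V_{z0}}\frac{c_i}{K\pi_{z0i}}.$$
This has mean $A$ and, as in the proof of Theorem 1, variance $O(\varepsilon^2\rho^{2q})$.

Query every bucket, and let $U'$ be the union of the answers with $U\cap N$. Return
$$\hat A-\min_{t\in\mathcal T}\Gamma'(t),\qquad\Gamma'(t)=\frac1{K\pi}\sum_{i\in U'}\varphi_i(t).$$

**Accuracy.** Define
$$Y(t)=\frac1{K\pi}\Big[\sum_{i\in U\cap(N\setminus N')}(c_i-t)+\sum_{i\in U\cap(N'\setminus N)}(t-c_i)\Big].$$
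By Lemma 2, for $t\in\mathcal T$ this has mean $A-G(\eta)$ and variance $O(\varepsilon^2H^2\lambda^{-q})=O(\varepsilon^2\rho^{2q})$. Since $Y$ is affine, it suffices to apply Chebyshev's inequality at $t_-$ and $t_+$. With probability at least $0.98$,
$$\hat A=A+O(\varepsilon\rho^q),\qquad Y(t)=A-G(\eta)+O(\varepsilon\rho^q)\quad\text{for all }t\in\mathcal T.$$
Since $U'\subseteq U$, Lemma 2(a) gives $\Gamma'(t^*)\le Y(t^*)$.

For the other direction, $U\cap(N\cup N')$ contains at most $2\varepsilon^{-4}$ pairs in expectation. With probability at least $0.99$, its members lie in distinct buckets. The bucket of each $i\in U\cap(N'\setminus N)$ then returns an index $i'\notin N$ with $c_{i'}\le(1+3\varepsilon)c_i$, and these indices are distinct. Hence, for all $t$,
$$\Gamma'(t)\ge Y(t)-\frac{3\varepsilon}{K\pi}\sum_{i\in U\cap N'}c_i .$$
The subtracted term has mean $3\varepsilon G(\eta)$, so it is $O(\varepsilon G(\eta))$ with probability at least $0.99$. The returned value is therefore $(1\pm O(\varepsilon))G(\eta)$. The failure probabilities sum to less than $1/3$. ∎
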